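# The Mask as a Seed: The Round Complexity of Random Unmasking for Arbitrary Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

A masked diffusion sampler reveals uniformly random positions and fills them independently, using a denoiser that sees only the partly masked string. Under the schedule-averaged KL divergence, the exact conditional marginals are the best denoiser, and some targets need a number of rounds linear in the length $n$. We show that the output law needs exponentially fewer. Let $\ln q=o(\sqrt{\ln n})$. For every distribution on strings of length $n$ over $q$ symbols, some denoiser reaches polynomially small output KL in

$$(1+o(1))\Big(q+\frac{\ln n}{\ln\ln n}\Big)$$

rounds, with block sizes that do not depend on the target. This count is optimal, including both leading constants. In the upper bound, $q$ can be replaced by the target's largest conditional Rényi perplexity. The denoiser has no noise input; it uses the mask pattern as its seed. Leaving the exact marginals is necessary: with them, a full-support binary target needs $\Omega(n/\log^2n)$ rounds under every randomized adaptive policy. On another binary target, a mixture of schedules with exact marginals needs two rounds, while every deterministic adaptive policy needs $\Omega(n/\log n)$.

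## 1 Introduction

A masked diffusion model produces a string in rounds. In each round a denoiser proposes a law for every masked position. Some positions are then drawn independently from these laws and are never revised. Independent draws cannot express dependence, and this is widely taken to limit how few rounds such a model can use. Error analyses measure the dependence that is lost (Lavenant and Zanella, 2025; Chen, Cong and Li, 2026; Wen et al., 2026). Recent architectures add latent noise or extra mask symbols to restore it (Xie et al., 2025; Yoo et al., 2026; Chen, Ren et al., 2026; Peng et al., 2026).

**Two criteria.** Let $p$ be the target and $Q_U$ the output law under a schedule $U$. Wu (2026) compares the schedule-averaged divergence $H=\mathbb E_U\mathrm{KL}(p\|Q_U)$ with the output-law divergence $F=\mathrm{KL}(p\|\mathbb E_UQ_U)$. Only $F$ describes the samples that a user receives. For fixed-count and Beta–Bernoulli targets with exact marginals, that paper shows that $H$ needs order $(\log n)^2$ rounds and $F$ needs order $\log\log n$.

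We ask how many rounds $F$ needs for an arbitrary target. The question includes the choice of denoiser. Exact marginals minimize $H$, which is why the usual training loss aims at them. They need not minimize $F$, and a model distilled for few-step generation is not required to keep them.

**A four-bit example.** Let $p$ be uniform on $\{0000,0011,1100,1111\}$. Reveal one uniformly random position $i$, with a fair bit, and then the other three. With exact marginals the untouched pair disagrees half of the time, and $F=H=\ln2$.

Now change the second round. Copy the revealed bit to its twin, and set the other pair to $00$ if $i$ is odd and to $11$ if $i$ is even. Each schedule produces only two of the four strings, so $H=\infty$. Their mixture is exactly $p$, so $F=0$. The position of the first token served as a shared coin.

**The answer for arbitrary targets.** Let $R_F(n,q,\varepsilon)$ be the least length of a list of block sizes for which every target on $q$ symbols has a denoiser with $F\le\varepsilon$, positions being uniformly random. Define $R_H$ in the same way. For fixed $\varepsilon>0$ and $\ln q=o(\sqrt{\ln n})$,

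$$R_H(n,q,\varepsilon)=\Theta_\varepsilon(n)\qquad\text{and}\qquad R_F(n,q,\varepsilon)=(1+o(1))\Big(q+\frac{\ln n}{\ln\ln n}\Big).$$

The first statement is standard. The second is our main result (Theorem 2). Table 1 shows that random positions and a free denoiser are both needed.

We also prove a nearly maximal separation inside the exact-marginal model. On one binary target, $F$ needs two rounds, while $H$ and all deterministic adaptive policies need $\Omega(n/\log n)$ (Theorem 6). Throughout, the target is known and only rounds are counted.

*Table 1. Worst-case rounds over binary targets at a fixed tolerance.*

| positions | denoiser | criterion | rounds | where |
|---|---|---|---|---|
| uniformly random | best | $H$ | $\Theta(n)$ | Lemma 1(d) |
| deterministic, adaptive | best | $F$ | $\Omega(n/\log n)$ | Wen et al. (2026, Thm. 18) |
| randomized, adaptive | exact | $F$ | $\Omega(n/\log^2n)$ | Theorem 5 |
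| uniformly random | best | $F$ | $(1+o(1))\ln n/\ln\ln n$ | Theorem 2 |

**Related work.** Wen et al. (2026) determine the depth of deterministic adaptive policies on several families. They obtain $\Theta(n/\log n)$ for a binary codebook mixture, the closest precedent for the targets of Section 4. Their bounds do not cover randomized policies.

Li, Jin and Wei (2026) show that a mixture of schedules can be more accurate than every deterministic adaptive policy at any fixed depth of at least two. They ask what happens when the depth grows with $n$. Their first version also separates three rounds from $\Omega(n/\log n)$, but only against nonadaptive schedules. The two-round sampler of Theorem 6 uses their idea of giving each mixture component a schedule whose first block identifies it. Against adaptive policies, the largest earlier gap in rounds that we know of is that of Wu (2026).

Feng et al. (2025) prove a linear lower bound for random positions with an accurate denoiser. Hayakawa et al. (2025) observe that compositions of product kernels can carry correlations, and distill them into mixture models. Yoo et al. (2026) trace the few-step difficulty to the factorization error of a single deterministic mask symbol. Theorem 2 shows that, for small alphabets, factorization error does not bound the error of the output law.

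Samplers that may reject proposals need $\tilde O(\sqrt n)$ rounds of marginal queries on any target (Anari et al., 2026), and $\tilde\Omega(n^{1/3})$ rounds are necessary when the target is unknown (Anari, Gao and Rubinstein, 2024). That is a different interface.

Our upper bound is a soft-covering argument (Wyner, 1975; Han and Verdú, 1993). It uses the moment method of Hayashi (2011). As in the analysis of random trellis codes (Viterbi, 1967), two paths interact only where they share a state.

## 2 Model

**Rounds and denoisers.** A target $p$ is a law on $\Sigma^n$, where $\Sigma=\{0,\dots,q-1\}$ and $q\ge2$. A *state* $h=(S,x_S)$ lists the revealed coordinates and their values, and $p(h)$ is its probability under $p$. A *denoiser* $\kappa$ assigns a law $\kappa_i(\cdot\mid h)$ on $\Sigma$ to each state $h$ and each $i\notin S$. A round selects a block $B$ of masked coordinates and commits independent draws from $\kappa_i(\cdot\mid h)$, $i\in B$.

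The *exact* denoiser returns the conditional marginals $p_i(\cdot\mid h)$. It returns the uniform law if $p(h)=0$.

**Random unmasking.** A *schedule* $U=(B_1,\dots,B_R)$ is an ordered partition of $[n]$, and its *profile* is $(|B_1|,\dots,|B_R|)$. Random unmasking draws $U$ uniformly among the schedules with a given profile. The criteria $F,H$ and the counts $R_F,R_H$ are as in Section 1. Divergences are in nats.

The positions carry no information about the target. Some restriction of this kind is needed when the denoiser is free. Otherwise a planner could draw $x\sim p$ privately and write one symbol of the alphabet per round.

**Two larger classes.** The lower bounds use the following samplers. In both classes $\tau$ denotes the number of rounds executed, and $F=\mathrm{KL}(p\|Q)$ for the output law $Q$.

- A *uniform sampler* chooses each block size from private coins and the full history of blocks and values. Its denoiser is a fixed function of that history and the chosen size. The block is uniform among the masked sets of that size. Random unmasking is a special case.
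- A *randomized policy* chooses each block itself, from the history and an independent seed. It is *deterministic* if it has no seed. In that case a string $x$ determines the whole run, and $\mathbb E_p\tau$ denotes the mean number of rounds for $x\sim p$.

**Lemma 1 (standard tools; Appendix A).**

(a) For a deterministic policy, the exact denoiser minimizes $\mathrm{KL}(p\|Q)$. The minimum is $\mathbb E_p\sum_t\ln\Lambda_t$, where $h_{t-1}$ is the state before round $t$ and
$$\Lambda_t=\frac{p(x_{B_t}\mid h_{t-1})}{\prod_{i\in B_t}p_i(x_i\mid h_{t-1})}.$$

(b) For every event $A$, $\mathrm{KL}(p\|Q)\ge p(A)\ln(1/Q(A))-\operatorname{ent}(p(A))$, where $\operatorname{ent}\le\ln2$ is the binary entropy.

(c) If $Q(x)\ge\xi>0$ for all $x$, then $\mathrm{KL}(p\|Q)\le\mathrm{TV}(p,Q)\,(1+\ln(1/\xi))$.

(d) $n/(1+3\varepsilon)\le R_H(n,q,\varepsilon)\le n$.

## 3 Arbitrary targets: a construction and a matching converse

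Write $N=\ln n/\ln\ln n$.

**Theorem 2.** Fix $\varepsilon>0$, and let $q=q(n)\ge2$ satisfy $\ln q=o(\sqrt{\ln n})$. Then
$$R_F(n,q,\varepsilon)=(1+o(1))(q+N).$$

The upper bound holds for much larger alphabets, and depends on the alphabet only through the uncertainty of a single token. For $0<\theta\le1$, put

$$K_\theta(p)=\max_{h,\,i}\Big(\sum_{a:\;p_i(a\mid h)>0}p_i(a\mid h)^{1-\theta}\Big)^{1/\theta},$$

where $p(h)>0$ and $i$ is masked. This is the largest conditional Rényi perplexity of order $1-\theta$. It is at most $q$, and it tends to the largest ordinary conditional perplexity as $\theta\to0$.

**Theorem 3 (construction; Appendix B).** Fix $\theta\in(0,1]$ and $A\ge1$. Let $n$ be large, $2\le K\le n/\ln^2n$ and $q\le2^n$. There is a profile of length at most $(1+o(1))(K+N)$, depending only on $(n,K,\theta,A)$, with the following property. Every target with $K_\theta(p)\le K$ has

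(a) a denoiser for which random unmasking never leaves the support of $p$ and has total variation error at most $n^{-A}$;

(b) a denoiser for which random unmasking has $F\le n^{-A}$.

The $o(1)$ is uniform in $K$ and $q$.

**The codebook denoiser.** For each state $h$, draw one completion $Y^h\sim p(\cdot\mid h)$ and store it permanently. After a few exact singleton rounds, the denoiser answers $h$ with the point masses at the coordinates of $Y^h$. Any block filled this way is consistent with the target.

Averaged over the codebook, the output law is exactly $p$. The difficulty is to make a single codebook give nearly that law. Two schedules leading to the same string consult independent entries, except in rounds that they begin with the same revealed set. Such a coincidence costs a factor of up to $K^b$ for a block of size $b$. We choose the profile so that every pattern of coincidences is rare enough to pay for its cost.

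**Why there are two terms.** A mask with $s$ revealed positions holds about $s\ln(n/s)$ nats. This is enough to select about $s\ln(n/s)/\ln K$ further tokens. For fixed $K$, early blocks can therefore grow by a factor of order $\ln n$, which accounts for $N$ rounds. Later, a schedule with $R$ equal blocks holds $\ln R$ nats per position, while a token may need $\ln K$. Blocks must stop growing near size $n/K$, which accounts for $K$ rounds. The converse shows that random denoiser outputs cannot remove either term.

**Theorem 4 (converse; Appendix C).**

(a) Let $n$ be large. Suppose a profile has a round that begins with $s\le n/\ln^2n$ revealed coordinates and has size at least $24(s+2)\ln n$. Then some binary target has $F\ge\frac12\ln n$ under every denoiser.

(b) Let $q\ge4$, let $k\ge2$ be an integer, and let $n\ge q^{7k}$. Call a round *large* if its size is at least $n/q^3$. There is a target on which $F\ge\frac12\ln q-1$ for every uniform sampler whose runs have at most $q^2$ rounds and at most $q^{1-1/k-11/q}$ large rounds.

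(c) There is a binary target on which, for fixed $\varepsilon$, every uniform sampler with $F\le\varepsilon$ uses at least $(\frac12-o(1))N$ rounds with probability at least $e^{-\varepsilon}-o(1)$.

Parts (a) and (b) constrain different rounds, so their counts add and give Theorem 2. Parts (b) and (c) show that the order $q+N$ remains necessary when block sizes are adaptive and tailored to the target.

In (a) the target is uniform on an error-correcting code. A large random block stays consistent with the code only if the denoiser has already singled out one codeword, and a short history cannot index most codewords. In (b) the target satisfies many short parity checks. Passing them forces almost every token to be the denoiser's most likely symbol, so the entropy of the output must come from the schedule.

## 4 Exact marginals: a barrier and a separation

This section returns to the model of Wu (2026), in which the denoiser is exact and only the choice of positions is free. No analogue of Theorem 2 holds there.

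**Theorem 5 (Appendix D).** There is $c>0$ such that, for all large $n$, some full-support target on $\{0,1\}^n$ has the following property. Every randomized policy with exact marginals and $F\le\varepsilon$ satisfies
$$\mathbb E\tau\ge c\,e^{-2\varepsilon}\,n/\ln^2n.$$

On individual targets, however, randomizing the positions can save almost every round.

**Theorem 6 (Appendix D).** There is $c>0$ such that, for all large $n$, some target $p$ on $\{0,1\}^n$ satisfies the following.

(a) A finite mixture of two-round schedules with exact marginals has $F\le2^{-cn}$.

(b) Every deterministic policy with $\mathbb E_p\tau\le cn/\ln n$ has $\mathrm{KL}(p\|Q)\ge\ln n$, whatever its denoiser.

(c) Every mixture of schedules with $H\le\frac12\ln n$ has mean length at least $cn/(2\ln n)$.

**One family, two targets.** Both theorems use a mixture $r$ of random subcubes whose weights range over linearly many binary scales. When a sample of $r$ is revealed, its subcube stays hidden for a time that varies over a range of order $n$. It then takes over the posterior within $O(\log n)$ coordinates. A deterministic policy with few rounds usually meets this transition inside a block, and pays for it.

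A randomized policy can instead choose a subcube first and reveal its free coordinates. This eliminates all the others, which gives Theorem 6 for $p=r$. For Theorem 5 we mix $r$ with the uniform law. No assignment eliminates that component, so the same device is no longer available.

## 5 Scope, limits and what the bounds show

Theorem 3 concerns what a factorized denoiser can represent. It does not show that training finds such a denoiser, and it claims no saving in running time.

The codebook need not be stored as a table. The proof uses independence of at most $2R$ entries at a time, where $R$ is the number of rounds. If a polynomial-size circuit samples the conditionals of $p$ exactly from fair bits, a $2R$-wise independent hash of the state can supply those bits. The resulting circuit has polynomial size, but it may be as deep as a sequential sampler.

The theorem gives nothing when the perplexity is comparable to $n$, and Theorem 4(b) shows that dependence on the alphabet is a real obstruction. Three questions remain open:

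- the constant, between $\frac12$ and $1$, for block sizes tailored to a binary target;
- the round count when the denoiser also sets each position's probability of being revealed;
- the logarithmic gap between Theorem 5 and the trivial bound $n$.

For a fixed alphabet, independent draws within a round cost only about $\ln n/\ln\ln n$ rounds. The nearly linear costs in Table 1 arise from averaging the error over schedules, from deterministic positions, or from keeping the exact marginals.

## Guide to the appendices

Auxiliary symbols are local to each appendix.

| statement | proof | key step |
|---|---|---|
| Lemma 1 | A | chain rule and data processing |
| Theorem 3 | B | a moment bound summed over coincidence patterns |
| Theorems 4 and 2 | C | one favoured codeword per history; counting nearly deterministic runs |
| Theorems 5 and 6 | D | light components behave typically at every state |

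## Appendix A. Proof of Lemma 1

(a) This is the decomposition of Ben-Hamu et al. (2025). Under a deterministic policy, a string $x$ determines its blocks and states. Both $p(x)$ and $Q(x)$ factor along them. A node $h$ of the policy's decision tree is reached exactly when $x$ extends $h$. Hence
$$\mathrm{KL}(p\|Q)=\mathbb E_p\sum_t\ln\Lambda_t+\mathbb E_p\sum_t\sum_{i\in B_t}\mathrm{KL}\big(p_i(\cdot\mid h_{t-1})\,\|\,\kappa_i(\cdot\mid h_{t-1})\big).$$

(b) Apply data processing to the indicator of $A$, and use $Q(A^c)\le1$.

(c) Drop the terms with $p(x)\le Q(x)$. For the others, $Q\ln(p/Q)\le p-Q$, so $p\ln(p/Q)\le(p-Q)(1+\ln(1/\xi))$. Sum over $x$.

(d) Singleton rounds are exact, which gives the upper bound. For the lower bound, take $\lfloor n/2\rfloor$ independent fair bits, each written twice, and pad with a zero if $n$ is odd. By (a), a schedule pays at least $\ln2$ for each pair contained in one block. For a profile $(b_1,\dots,b_R)$, Cauchy–Schwarz gives
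$$H\ge\ln2\,\Big\lfloor\frac n2\Big\rfloor\frac{\sum_tb_t(b_t-1)}{n(n-1)}\ge\frac{\ln2}2\Big(\frac nR-1\Big).$$
Since $2/\ln2<3$, the claim follows. ∎

## Appendix B. Proof of Theorem 3

### B.1 The profile

Fix $\eta\in(0,1]$ and a constant $c\ge20$, to be chosen from $\theta$ and $A$. Put
$$\psi(a)=\ln\frac n{Ka},\qquad k=\lceil c\ln K\rceil,\qquad a^*=\lfloor e^{-\eta}n/K\rfloor .$$
For large $n$ we have $k\le a^*$ and
$$a\,\psi(a)\ge\tfrac c5\ln n\qquad(k\le a\le a^*).\tag{B1}$$

To check this, note that $a\psi(a)$ is concave, so the endpoints suffice.

- If $K\le\sqrt n$, then $k\ge c\ln2$ and $\psi(k)\ge\frac13\ln n$.
- If $K>\sqrt n$, then $k\ge\frac c2\ln n$, and $K\le n/\ln^2n$ gives $\psi(k)\ge1$.

In both cases (B1) holds at $k$, and $\psi(k)\ge\eta$ gives $k\le a^*$. At the other endpoint, $a^*\psi(a^*)\ge\eta(e^{-1}\ln^2n-1)$.

Define $a_0=k$ and
$$a_{j+1}=\min\Big\{a^*,\ \Big\lfloor a_j\Big(1+\frac{\psi(a_j)}{2\ln K}\Big)\Big\rfloor\Big\}.$$
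The profile begins with $k$ singleton rounds. It continues with *bulk rounds* of sizes $a_1,a_2,\dots$ for as long as they fit. The remaining coordinates form one more bulk round if there are at least $k$ of them, and singleton rounds otherwise.

The size $d_j$ of the $j$th bulk round therefore satisfies $k\le d_j\le a_j\le a^*$ and
$$(d_j-a_{j-1})\ln K\le\tfrac12a_{j-1}\psi(a_{j-1}).\tag{B2}$$

**Length.** There are at most $2k=o(K+N)$ singleton rounds and at most one shortened bulk round. At most $n/a^*=(e^\eta+o(1))K$ rounds have size $a^*$.

It remains to count the steps with $a_{j+1}<a^*$. By (B1), $a_j\psi(a_j)\ge4\ln K$, so rounding loses at most half of the intended increase. Such a step lowers $\psi$ by at least $\ln(1+\psi(a_j)/(4\ln K))$. Throughout, $\eta\le\psi\le\ln n$.

- A step with $\psi\le4\ln K$ lowers $\psi$ by at least $\eta/(8\ln K)$. There are $O(\eta^{-1}\ln^2K)=o(K+N)$ such steps.
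- Every other step lowers $\psi$ by at least $\ln2$. If $K>\ln^2n$, there are $O(\ln n)=o(K)$ of them.
- If $K\le\ln^2n$, only $o(N)$ of these other steps have $\psi\le\ln n/(\ln\ln n)^2$. Each remaining step lowers $\psi$ by at least $(1-o(1))\ln\ln n$, so at most $(1+o(1))N$ remain.

The length is thus at most $(e^\eta+o(1))(K+N)$.

### B.2 The codebook and its moment bound

Independently for each state $h$ with $p(h)>0$, draw $Y^h\sim p(\cdot\mid h)$. If a bulk round begins with as many revealed coordinates as $h$ has, let $\kappa_i(\cdot\mid h)$ be the point mass at $Y^h_i$. At all other states use the exact denoiser.

Every run stays in states of positive probability. Hence $Q=\mathbb E_UQ_U$ is supported on the support of $p$. Sums over $x$ below run over that support.

For a set $J$ of bulk rounds, let $\pi_J$ be the probability that a random schedule $U'$ begins every round in $J$ with the same revealed set as a given schedule $U$. By symmetry it does not depend on $U$.

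**Lemma B1.** Averaging over the codebook,
$$\mathbb E\sum_xQ(x)\Big(\frac{Q(x)}{p(x)}\Big)^\theta\le\sum_J\Big(\pi_J\prod_{j\in J}K^{d_j}\Big)^\theta .$$

*Proof.* Fix $x$ and $U$. For each round, consider the conditional probability under $p$ of that round's values in $x$, given the earlier ones. These probabilities multiply to $p(x)$. Write $p_j(U,x)$ for the one belonging to bulk round $j$.

Let $E_j(U,x)$ be the event that the codebook entry consulted in bulk round $j$ agrees with $x$ on that round's block. It has probability $p_j(U,x)$. Different rounds consult different entries, so these events are independent. Let $E(U,x)$ be their intersection. Then
$$Q_U(x)=p(x)\,\frac{\mathbf 1_{E(U,x)}}{\Pr[E(U,x)]}.$$
By Jensen's inequality, the left side of the lemma is
$$\mathbb E_{x\sim p,\,U}\ \mathbb E\Big[\Big(\frac{Q(x)}{p(x)}\Big)^\theta\,\Big|\,E(U,x)\Big]\le\mathbb E_{x\sim p,\,U}\Big(\mathbb E_{U'}\frac{\Pr[E(U',x)\mid E(U,x)]}{\Pr[E(U',x)]}\Big)^\theta .$$

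The paths of $x$ under $U$ and $U'$ can share a state only in the same round, since the number of revealed coordinates identifies the round. The ratio inside therefore factors over the bulk rounds. A round with different starting sets contributes $1$. A round with equal starting sets contributes at most $1/p_j(U,x)$.

The average over $U'$ is consequently at most $\sum_J\pi_J\prod_{j\in J}p_j(U,x)^{-1}$. Since $y\mapsto y^\theta$ is subadditive, it remains to prove
$$\mathbb E_{x\sim p}\prod_{j\in J}p_j(U,x)^{-\theta}\le\prod_{j\in J}K^{\theta d_j}.$$
Reveal $x$ one coordinate at a time, in an order that refines $U$. Each coordinate $i$ in a round of $J$ contributes a factor $p_i(x_i\mid h)^{-\theta}$, where $h$ is the state just before it. Its conditional mean is $\sum_ap_i(a\mid h)^{1-\theta}\le K^\theta$. Iterated conditioning finishes the proof. ∎

### B.3 Coincidences are rare enough

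**Lemma B2.** Let $\lambda=e\,n^{1/2-c/10}$. Every set $J$ of bulk rounds satisfies $\pi_J\prod_{j\in J}K^{d_j}\le\lambda^{|J|}$.

*Proof.* The starting counts of the rounds in $J$ cut $[0,n]$ into $|J|+1$ gaps. If their lengths are $g_0,\dots,g_{|J|}$, then $\pi_J=\prod_ig_i!/n!$.

Fix a longest gap. Match each cut with the adjacent gap on the side away from the longest one. This is a bijection between the cuts and the other gaps.

If the cut of round $j$ is matched to its left, that gap has length at least $a_{j-1}$; put $m_j=a_{j-1}$. If it is matched to its right, that gap has length at least $d_j$; put $m_j=d_j$.

Moving one element from another gap into the longest gap does not decrease the product of factorials. Hence, with $M=\sum_{j\in J}m_j$,
$$\pi_J\le\frac{(n-M)!}{n!}\prod_{j\in J}m_j!\le\prod_{j\in J}e\sqrt n\,\Big(\frac{m_j}n\Big)^{m_j}.$$
The second inequality uses $n!/(n-M)!\ge(n!)^{M/n}\ge(n/e)^M$ and $m!\le e\sqrt m\,(m/e)^m$.

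Finally,
$$K^{d_j}(m_j/n)^{m_j}=\exp\big((d_j-m_j)\ln K-m_j\psi(m_j)\big)\le e^{-m_j\psi(m_j)/2}\le n^{-c/10}.$$
The first inequality is immediate if $m_j=d_j$, and is (B2) otherwise. The second is (B1). ∎

### B.4 Conclusion

By the two lemmas, some codebook satisfies
$$\sum_xQ(x)\big(Q(x)/p(x)\big)^\theta\le(1+\lambda^\theta)^n.$$
Fix it. Jensen's inequality gives $\mathrm{KL}(Q\|p)\le n\lambda^\theta/\theta$. For $c$ large in terms of $\theta$ and $A$, Pinsker's inequality then gives $\mathrm{TV}(p,Q)\le n^{-A-4}$. This proves (a).

For (b), mix every $\kappa_i(\cdot\mid h)$ with the uniform law, at weight $\gamma=n^{-A-5}$. Coupling the two runs shows that the output law moves by at most $n\gamma$ in total variation. Every string now has probability at least $(\gamma/q)^n$. Since $q\le2^n$, Lemma 1(c) gives, for large $n$,
$$F\le2n^{-A-4}\big(1+n\ln(q/\gamma)\big)\le n^{-A}.$$

All of this holds for each fixed $\eta$ once $n$ exceeds a threshold that does not depend on $K$, $q$ or $p$. Letting $\eta\to0$ slowly gives the stated length. ∎

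## Appendix C. Proofs of Theorems 4 and 2

### C.1 A short history cannot select a codeword

Let $P\subseteq[n]$ have size $m$, and let $s\ge0$ be an integer. Suppose that
$$\ell=\lceil(s+2)\log_2(4n)\rceil\le m/10.$$
A Hamming ball of radius $m/4$ has at most $2^{0.82m}$ points. The greedy construction therefore gives a code $\mathcal C\subseteq\{0,1\}^P$ with $2^\ell$ words at pairwise distance at least $m/4$.

Call a round a *jump* if it begins with at most $s$ revealed coordinates and has size at least $16\ell n/m$. A run has at most one jump, because this size exceeds $s$.

**Lemma C1.** For every uniform sampler there is a set $\mathcal D\subseteq\mathcal C$ with $|\mathcal D|\le|\mathcal C|/n$ such that the output $X$ satisfies
$$\Pr\big[\text{a jump occurs},\ X\in\{0,1\}^n,\ X_P\in\mathcal C\setminus\mathcal D\big]\le1/n.$$

*Proof.* A history and a block size determine the denoiser's laws $\kappa_i$. Say that they *favour* a word $y\in\mathcal C$ if $y$ agrees with the history and
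$$\sum_{i\in P\text{ masked}}\big(1-\kappa_i(y_i)\big)<m/8.$$
At most one word is favoured. Indeed, two such words would differ in at least $m/4$ masked positions, and at each of these their two summands would add up to at least $1$.

Let $\mathcal D$ contain every word favoured by some block size and some binary history with at most $s$ revealed coordinates. A history is specified by listing each revealed coordinate's position, its value, and whether it ends a block. There are thus at most $n\sum_{j\le s}(4n)^j\le(4n)^{s+1}$ such pairs. This gives $|\mathcal D|\le|\mathcal C|/n$.

Condition on everything up to the choice of a jump's size $b$, the history so far being binary. Take $y\in\mathcal C\setminus\mathcal D$ that agrees with the history. For masked $i$, let $v_i=\kappa_i(y_i)$ if $i\in P$, and $v_i=1$ otherwise. The mean of the $v_i$ is at most $1-m/(8n)$.

By Maclaurin's inequality, the mean of $\prod_{i\in B}v_i$ over $b$-subsets $B$ is at most the $b$th power of the mean of the $v_i$. So $y$ survives the round with probability at most $e^{-bm/(8n)}\le e^{-2\ell}$. A union bound gives $2^\ell e^{-2\ell}\le2^{-\ell}\le1/n$. ∎

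*Proof of Theorem 4(a).* Take $P=[n]$, and let $p$ be uniform on $\mathcal C$. For large $n$ we have $\ell\le n/10$ and $16\ell\le24(s+2)\ln n$. Every run therefore has a jump. Lemma 1(b), applied to $\mathcal C\setminus\mathcal D$, gives
$$F\ge(1-1/n)\ln n-\ln2\ge\tfrac12\ln n.\qquad∎$$

*Proof of Theorem 4(c).* Put $\rho=\lceil\ln^2n\rceil$ and $L=\lfloor\ln n/\ln\rho\rfloor-1=(\frac12+o(1))N$. Take disjoint sets $P_0,\dots,P_{L-1}$ of size $m=\lfloor n/L\rfloor$.

On $P_j$ use the code $\mathcal C_j$ for $s=\rho^j$. Its parameter is $\ell_j=O(\rho^j\ln n)$. Since $L=o(\ln n)$ and $\rho^j\le n/\rho^2$, for large $n$ we have
$$\ell_j\le m/10\qquad\text{and}\qquad16\ell_jn/m\le(\rho-1)\rho^j.$$
Let the parts be independent and uniform on their codes, with zeros in the remaining positions.

Suppose a run has no jump for any of the codes. By induction it has at most $\rho^t$ revealed coordinates after $t\le L$ rounds. As $\rho^L<n$, it has $\tau>L$.

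Let $G$ be the set of strings in the support whose $j$th part avoids $\mathcal D_j$ for every $j$. Then $p(G)\ge1-L/n$, so Lemma 1(b) gives $Q(G)\ge e^{-\varepsilon}-o(1)$. Lemma C1 now gives $\Pr[\tau>L]\ge Q(G)-L/n$. ∎

### C.2 The alphabet term

*Proof of Theorem 4(b).* Split $[n]$ into $\lceil n/k\rceil$ groups of size at most $k$. Let $p$ be uniform on the set $V$ of strings that sum to $0$ modulo $q$ in every group. Then $|V|\ge q^{n(1-1/k)-1}$.

Put $R_1=q^{1-1/k-11/q}$. The rounds that are not large commit at most $n/q$ coordinates in total. In particular some round is large, so $R_1\ge1$.

In a given round, fix a most likely symbol for each masked coordinate $i$, breaking ties by a fixed rule. Let $e_i=1-\max_a\kappa_i(a)$. Call the round *noisy* if $\sum_ie_i\ge n/q^4$, the sum running over all masked coordinates.

*Step 1: a noisy large round usually leaves $V$.* Let $G_g$ be the masked part of an unfinished group $g$, and put $e_g=\max_{i\in G_g}e_i$. Then $\sum_ge_g\ge n/(kq^4)$.

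If $G_g\subseteq B$, the group's sum is correct with probability at most $1-e_g$. Given $B$, different groups are independent. The indicators of a uniform subset of fixed size are negatively associated (Joag-Dev and Proschan, 1983). In particular, for nonnegative decreasing functions of disjoint sets of these indicators, the mean of the product is at most the product of the means.

Also, $\Pr[G_g\subseteq B]\ge((|B|-k)/n)^k\ge(2q^3)^{-k}$. The run therefore remains consistent with $V$ with probability at most
$$\prod_g\big(1-e_g(2q^3)^{-k}\big)\le\exp\Big(-\frac n{k2^kq^{3k+4}}\Big)\le e^{-q}\le\frac1q .$$
Here we used $k2^k\le q^k$ and $n\ge q^{7k}$. Applying this at the first noisy large round, the probability that such a round occurs and the output lies in $V$ is at most $1/q$.

*Step 2: the other rounds are nearly deterministic.* Consider the tokens that differ from their most likely symbol in rounds that are not noisy. Their expected number is at most $q^2\cdot n/q^4$. By Markov's inequality it exceeds $n/q$ with probability at most $1/q$.

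*Step 3: counting.* Call a coordinate *exceptional* if its round is not large or its value is not the most likely symbol. Let $T$ be the set of outputs of runs with at most $2n/q$ exceptional coordinates. Steps 1 and 2 give $Q(V\setminus T)\le2/q$.

Such a run is determined by three pieces of data:

- the set of indices of its large rounds;
- its exceptional coordinates, each with its round and value;
- for each other coordinate, the rank of its round among the large rounds.

These data fix the schedule, and the remaining values can then be reconstructed round by round. Hence
$$|T|\le2^{q^2}\,(eq/2)^{2n/q}\,q^{6n/q}\,R_1^n\le\big(q^{10/q}R_1\big)^n=q^{n(1-1/k)-n/q}.$$
So $p(T)\le q^{1-n/q}\le1/q$. Lemma 1(b), applied to $V\setminus T$, gives
$$F\ge\tfrac34\ln(q/2)-\ln2\ge\tfrac12\ln q-1.\qquad∎$$

### C.3 Proof of Theorem 2

The upper bound is Theorem 3(b) with $\theta=1$ and $K=q$.

For the lower bound, take a profile that serves every target. We may assume its length is at most $q+N$. Let $s_t$ be the number of coordinates revealed after $t$ rounds. By Theorem 4(a), for large $n$,
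$$s_t+2\le25(s_{t-1}+2)\ln n\qquad\text{whenever }s_{t-1}\le n/\ln^2n.$$
Put
$$t_0=\Big\lfloor\frac{\ln\big(n/(2q^3\ln^2n)\big)}{\ln(25\ln n)}\Big\rfloor=(1-o(1))N.$$
The first $t_0$ rounds reveal fewer than $n/q^3$ coordinates, so they exist and none of them is large. If $q\le2\sqrt N$, this already proves the claim.

Otherwise $q$ tends to infinity and $q+N\le q^2$. Apply Theorem 4(b) with $k=\lfloor\ln n/(7\ln q)\rfloor$. The hypothesis on $q$ gives $(\ln q)/k\to0$. The profile must therefore also contain more than $q^{1-1/k-11/q}=(1-o(1))q$ large rounds. ∎

## Appendix D. Proofs of Theorems 5 and 6

### D.1 The family

Write bits as $\pm1$, let $u$ be the uniform law, and put $L=\lfloor n/10^4\rfloor$. For each level $\ell=L+1,\dots,2L$, take $2^\ell$ indices $z$, each of weight $w_z=2^{-\ell}/L$. The weights sum to one, and there are fewer than $2^{2L+1}$ indices.

Each index has a *pattern* $c_z\in\{-1,0,1\}^n$ with *free set* $I_z=\{i:c_z(i)=0\}$. Let $P_z$ be uniform on the strings that agree with $c_z$ outside $I_z$, and put $r=\sum_zw_zP_z$.

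For a state $h=(S,x_S)$, define
$$W_z(h)=w_z\prod_{i\in S}\big(1+c_z(i)x_i\big),\qquad W(h)=\sum_zW_z(h)=\frac{r(h)}{u(h)}.$$
For a target proportional to $\alpha u+r$, the conditional mean of a masked bit $i$ is
$$\frac{\sum_zW_z(h)\,c_z(i)}{\alpha+W(h)}.\tag{D1}$$

Call $z$ *light* at $h$ if $W_z(h)\le\omega:=n^{-6}$, and *heavy* otherwise. Every index is light at the empty state. Put
$$\beta_0=\frac1{\ln n},\qquad\gamma=1-\log_2(1+\beta_0),\qquad\phi(v)=\mathbf 1\{v>\omega\}\min(v,1)^\gamma,$$
and define the potential $\Phi(h)=\sum_z\phi(W_z(h))$. If $\Phi(h)<1$, the heavy indices have total weight at most $\Phi(h)$.

Given $h$ and a block $B$, let $\mathbb E_\beta$ average over the state $h'$ obtained by drawing the bits of $B$ independently with means $\beta_i$. If all $|\beta_i|\le\beta_0$, then
$$\mathbb E_\beta W_z(h')^\gamma\le W_z(h)^\gamma.\tag{D2}$$
Indeed, a coordinate with $c_z(i)\ne0$ contributes a factor of at most $2^\gamma(1+\beta_0)/2=1$.

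**Lemma D1.** There is a constant $C\ge1$ such that, for large $n$, the patterns can be chosen with the following properties. They hold for every state $h$, masked coordinate $i$ and block $B$. The symbol $\sum'$ denotes a sum over the indices that are light at $h$.

(i) $\sum'W_z(h)\le3$ and $\big|\sum'W_z(h)c_z(i)\big|\le1/n$.

(ii) $\sum'\mathbb E_\beta\,\phi(W_z(h'))\le C\ln n/n$ for all $\beta\in[-\beta_0,\beta_0]^B$.

(iii) $\sum'\mathbb E_0\big[W_z(h')\,\mathbf 1\{\omega<W_z(h')\le n^22^m\}\big]\le C(\ln n+m)/n$ for $m=0,\dots,n$.

(iv) $|I_z\setminus I_{z'}|\ge n/5$ for all $z\ne z'$, and every coordinate has mean at most $2^{-L/3}$ in absolute value under $r$.

*Proof.* Draw all pattern entries independently, with probabilities $\frac14,\frac12,\frac14$ for $-1,0,1$. We use two facts.

First, let the $Y_z\in[0,n^{-3}]$ be independent, with total mean at most $\mu$. The bound $\mathbb Ee^{n^3Y_z}\le\exp((e-1)n^3\mathbb EY_z)$ gives
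$$\Pr\Big[\sum_zY_z>2\mu+1/n\Big]\le e^{-n^2}.\tag{D3}$$

Second, fix a state $h'$ with $s$ revealed coordinates. A pattern has $J\sim\mathrm{Bin}(s,\frac12)$ nonzero entries among them, and these match $h'$ with probability $2^{-J}$. So for every $f\ge0$ with $f(0)=0$,
$$\sum_z\mathbb Ef(W_z(h'))=\frac1L\,\mathbb E_J\sum_{\ell=L+1}^{2L}\frac{f(v_\ell)}{v_\ell},\qquad v_\ell=\frac{2^{J-\ell}}L.\tag{D4}$$
For fixed $J$, the $v_\ell$ form a geometric progression with ratio $\frac12$.

(i) The summands of the first sum lie in $[0,\omega]$ and have total mean at most $1$, so (D3) applies. Now condition on the patterns' entries in $S$, and suppose the first bound holds. Then $\sum'W_z(h)^2\le3\omega$. By Hoeffding's inequality, the second bound fails with probability at most $2e^{-n^4/6}$.

(ii) The sum is multilinear in $\beta$, so it suffices to treat $\beta\in\{\pm\beta_0\}^B$. By (D2), each summand is at most $\omega^\gamma\le n^{-3}$. To bound the mean, drop the restriction to light indices and use (D4) with $f=\phi$.

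For $\omega<v\le1$ we have $\phi(v)/v\le\omega^{\gamma-1}\le e^9$. For $v>1$ we have $\phi(v)/v=1/v$. The mean is therefore at most $\big(e^9(6\log_2n+1)+2\big)/L$, and (D3) applies.

(iii) Each summand is at most $W_z(h)\le\omega$. By (D4), the mean is at most $(8\log_2n+m+1)/L$, and (D3) applies again.

Parts (i)–(iii) involve $O(n5^n)$ events in total, so they all hold with probability $1-o(1)$.

(iv) We have $|I_z\setminus I_{z'}|\sim\mathrm{Bin}(n,\frac14)$, which is below $n/5$ with probability at most $e^{-n/200}$. There are fewer than $2^{4L+2}$ pairs. Finally, $\sum_zw_z^2\le2^{-L}$, so Hoeffding's inequality bounds the probability that $|\sum_zw_zc_z(i)|>2^{-L/3}$ by $2\exp(-2^{L/3}/2)$. Both union bounds tend to zero. ∎

Fix such patterns. By (iv), each has at least $n/5$ zero entries and at least $n/5$ nonzero entries. At a fully revealed state, every nonzero weight $W_z$ is therefore at least $2^{n/5}w_z>1$.

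**Lemma D2.** Let $0<a\le1$. Consider a policy whose rounds draw independent bits, with means in $[-\beta_0,\beta_0]$ whenever the current state has $\Phi<a$. For every stopping time $\sigma$,
$$\Pr[\Phi\ge a\text{ after some round }t\le\sigma]\le\frac{C\ln n}{an}\,\mathbb E\sigma.$$

*Proof.* At a state with $\Phi<a$, every heavy index has $\phi(W_z)=W_z^\gamma$. By (D2), its expected contribution to $\Phi$ does not increase in the next round. The light indices add at most $C\ln n/n$ in expectation, by Lemma D1(ii).

Stop at $\sigma$ or when $\Phi$ first reaches $a$, whichever is earlier. Since $\Phi$ starts at zero, its expected stopped value is at most $(C\ln n/n)\,\mathbb E\sigma$. Apply Markov's inequality. ∎

### D.2 Proof of Theorem 5

Let $p=\frac12(u+r)$ and $a=\beta_0/2$. At a state with $\Phi<a$, formula (D1) and Lemma D1(i) bound every conditional mean by $a+1/n\le\beta_0$ in absolute value. Lemma D2 therefore applies to every randomized policy with exact marginals.

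Let $A$ be the support of $r$. An output in $A$ has $\Phi\ge1$, so
$$Q(A)\le\frac{2C\ln^2n}n\,\mathbb E\tau.$$
On the other hand, $p(A)\ge\frac12$. If $F\le\varepsilon$, Lemma 1(b) gives $Q(A)\ge e^{-2\varepsilon}/4$. Combining the two bounds proves the theorem. ∎

### D.3 Proof of Theorem 6

Let $p=r$.

**Part (a).** With probability $w_z$, run the schedule $U_z=(I_z,[n]\setminus I_z)$. By joint convexity,
$$F\le\sum_zw_z\,\mathrm{KL}(P_z\|Q_{U_z}).$$
Under $P_z$ the bits in $I_z$ are fair. By Lemma D1(iv), the first round contributes at most $n2^{-2L/3}$ to this divergence.

After that round, the posterior probability of $z$ is $\pi=w_z/W\ge2^{-2n}$. Each remaining bit takes its value in $c_z$ with probability at least $\pi$. The second round thus contributes at most $n\,\mathbb E\ln(1/\pi)$.

Any other index survives the first round with probability at most $2^{-n/5}$, again by Lemma D1(iv). So $\pi=1$ except with probability $2^{2L+1-n/5}$. In total,
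$$F\le n2^{-2L/3}+2n^2\,2^{2L+1-n/5}=2^{-\Omega(n)}.$$

**Part (b).** By Lemma 1(a), we may assume the denoiser is exact. Put
$$\delta=\frac1{20C},\qquad a=\frac\delta{40},\qquad T=\Big\lfloor\frac{10cn}{\ln n}\Big\rfloor.$$
Draw $z\sim w$ and $x\sim P_z$, and follow $x$ down the policy's decision tree. The probability of drawing $z$ and reaching a node $h$ is $u(h)W_z(h)$.

Along this path $W_z$ never decreases. The index $z$ starts light and ends heavy, so it turns heavy in exactly one round. We exclude four events.

1. *The path has more than $T$ rounds.* By Markov's inequality, this has probability at most $1/10$.

2. *Some node on the path has $W\le1/10$.* Summing $u(h)W(h)$ over the first such nodes bounds the probability by $1/10$.

3. *Within $T$ rounds, the path meets a node with $\Phi\ge a$ at which $z$ is light.* Then $z$ is light at the first node with $\Phi\ge a$. By Lemma D1(i), the probability is at most three times the probability of reaching such a node with fair bits. By Lemma D2, it is at most $3CT\ln n/(an)\le30Cc/a$.

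4. *In some round $t\le T$, the weight $W_z$ moves from at most $\omega$ into $(\omega,\,n^22^{\lceil\delta|B_t|\rceil}]$.* Sum Lemma D1(iii) over the nodes with weights $u(h)$, and use $\sum_t|B_t|\le n$. The probability is at most $C\big(T(\ln n+1)+\delta n\big)/n\le20Cc+1/20$.

For small $c$, each event has probability at most $1/10$. With probability at least $0.6$, none occurs.

In that case, consider the round $t$ in which $z$ turns heavy. Let it lead from $h$ to $h'$ with a block of size $b$. We have $\Phi(h)<a$, so $1/10<W(h)\le4$. By (D1), each conditional mean at $h$ is at most $10(a+1/n)\le\delta/2$ in absolute value. The product of the marginals therefore gives the realized block probability at most
$$2^{-b}(1+\delta/2)^b\le2^{-b}\,2^{\delta b}.$$
The target gives it probability
$$2^{-b}\,\frac{W(h')}{W(h)}\ge2^{-b}\,\frac{n^22^{\delta b}}4.$$
Hence $\Lambda_t\ge n^2/4$.

In every round, the conditional mean of $1/\Lambda_t$ under $p$ is at most $1$. Also $\ln y+1/y-1\ge0$ for all $y>0$. Lemma 1(a) now gives, for large $n$,
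$$\mathrm{KL}(p\|Q)\ge\mathbb E_p\sum_t\Big(\ln\Lambda_t+\frac1{\Lambda_t}-1\Big)\ge0.6\Big(\ln\frac{n^2}4-1\Big)\ge\ln n.$$

**Part (c).** By Markov's inequality, at least half of the mixture's weight lies on schedules with divergence below $\ln n$. By (b), each of them has more than $cn/\ln n$ rounds. ∎
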